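# Which Base Losses Are Consistent for Learning to Defer without Label Smoothing?

Claude

*Autonomous unpublished manuscript*

## Abstract

When consulting an expert has a cost, standard surrogates for learning to defer (L2D) contain a label smoothing term that causes underfitting. Liu et al. (2024) removed this term, proved consistency for three base losses, and asked which other base losses can be used. We answer this question with necessary and sufficient conditions. For each fixed cost, we give an exact criterion in terms of the entropy of the base loss. We then characterize, without assuming convexity or smoothness, the base losses for which both the system and its classifier are consistent at all costs. The central condition is invariance of the entropy under exchange of the two most likely labels. Every calibrated loss that treats the labels symmetrically gives a consistent system, whereas calibration alone can fail at every positive cost. We also transfer regret bounds from zero cost to cost $c$ with the optimal factor $1+c$, find the exact classifier regret function of the three known realizations, and obtain linear regret bounds for the whole system by adding one term.

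## 1 Introduction

In L2D, a model either predicts a label or passes the input to an expert. It is usually trained with a surrogate built from a multiclass *base loss*. Common choices are cross-entropy (CE; Mozannar and Sontag, 2020), one-versus-all (OvA; Verma and Nalisnick, 2022), and asymmetric softmax (ASM; Cao et al., 2023). Charusaie et al. (2022) gave a reduction that accepts any calibrated base loss.

With a positive consultation cost, these surrogates smooth the labels, which leads to underfitting (Narasimhan et al., 2022). Liu et al. (2024) replaced the smoothing term by the loss of the model's own current prediction. Their main theorem proves consistency for CE, OvA, and ASM by computing the minimizers. They left conditions for a general base loss as an open problem.

Later work treats other specific families. Mao et al. (2024) study realizable consistency, Liu et al. (2026) analyze a related multi-expert construction for CE and OvA, and Montreuil et al. (2026) study a decoupled surrogate. To our knowledge, the question has remained open.

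Which base losses stay consistent once label smoothing is removed? Our contributions are as follows:

- We give an exact consistency criterion for each cost (Theorem 1). It admits every calibrated label-symmetric loss. For analytic entropies, symmetry is also necessary for consistency at all costs (Corollary 1).
- We characterize the base losses for which the system and its classifier are both consistent at all costs (Theorem 2).
- We show that, for a label-symmetric entropy, any convex zero-cost regret bound transfers to cost $c$ with the optimal factor $1+c$ (Theorem 3).
- We prove a linear classifier regret bound for the whole class of Theorem 2, and the exact bound for CE, OvA, and ASM (Theorem 4). One additional term makes the system's bound linear for every fully symmetric calibrated loss (Theorem 5).

## 2 Preliminaries

This section recalls the problem and the surrogate, and introduces the entropy in which our conditions are stated.

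### 2.1 Problem Formulation and Existing Losses

**Problem Setup:** Let $X$ be the input, $Y\in[K]$ the label, and $M\in[K]$ the expert's prediction, with $K\ge2$. The action $\perp=K+1$ means deferral. Predicting $k\in[K]$ costs $\mathbb I(k\ne Y)$. Deferring costs $c+\mathbb I(M\ne Y)$, where $c\in[0,1]$. At a given input, write
$$p_y=\Pr(Y=y\mid X=x),\qquad p_*=\max_y p_y,\qquad a=\Pr(M=Y\mid X=x).$$
The pair $(p,a)$ can be any point of $D=\Delta^K\times[0,1]$, where $\Delta^K$ is the probability simplex on $[K]$.

**Existing Losses:** A base loss consists of Borel functions $\Psi_k:\mathbb R^{K+1}\to\mathbb R$, $k\in[K+1]$. Our only standing assumption is that $\Psi_y\ge0$ and $\Psi_y+\Psi_\perp\ge0$ for $y\in[K]$. This covers all nonnegative losses, as well as OvA and ASM. The surrogate of Liu et al. (2024) is
$$\ell_c(u,y,m)=\Psi_y(u)+c\,\mathbb I(m\ne y)\min_{y'\in[K]}\Psi_{y'}(u)+(1-c)\,\mathbb I(m=y)\Psi_\perp(u).\tag{1}$$
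The label-smoothed formulation has a sum in place of the minimum.

A score $u$ determines a system action and an intermediate prediction,
$$f(u)\in\operatorname*{argmax}_{k\in[K+1]}u_k,\qquad h(u)\in\operatorname*{argmin}_{y\in[K]}\Psi_y(u),$$
with fixed Borel tie-breaking rules. We call $h$ the classifier. For *monotone* losses, in which a label with a higher score has a smaller loss, $h(u)$ is a highest-scoring label.

Table 1 lists the three known realizations. There $s$ is the softmax of the first $K$ scores and
$$\pi=\frac{e^{u_\perp}}{\sum_{k\le K+1}e^{u_k}-\max_{y\le K}e^{u_y}}.$$
The functions $S$ and $S_2$ are the Shannon and binary entropies. The last column is defined in Section 2.2.

**Table 1:** The base losses treated by Liu et al. (2024).

| Loss | $\Psi_y(u)$ | $\Psi_\perp(u)$ | $H(q,b)$ on $D$ |
|---|---|---|---|
| CE | $\log\sum_{k\le K+1}e^{u_k}-u_y$ | $\log\sum_{k\le K+1}e^{u_k}-u_\perp$ | $S(q)+(1+b)\log(1+b)-b\log b$ |
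| OvA | $\sum_{k\le K+1}\log(1+e^{u_k})-u_y$ | $-u_\perp$ | $\sum_yS_2(q_y)+S_2(b)$ |
| ASM | $-\log s_y-\log(1-\pi)$ | $\log\frac{1-\pi}{\pi}$ | $S(q)+S_2(b)$ |

### 2.2 Consistency and the Entropy of a Base Loss

For a measurable scorer $g$, let $\mathrm{Regret}^\perp_{01}(g)$ be the excess system risk of $f\circ g$. Let $\mathrm{Regret}_{01}(g)$ be the excess classification error of $h\circ g$, and $\mathrm{Regret}_\Psi(g)$ the excess risk for (1). All are measured against the infimum over measurable functions.

**Definition 1.** The loss $\ell_c$ is *consistent* if, for every distribution, $\mathrm{Regret}_\Psi(g_n)\to0$ implies $\mathrm{Regret}^\perp_{01}(g_n)\to0$. It is *jointly consistent* if it also implies $\mathrm{Regret}_{01}(g_n)\to0$.

Consistency implies that every risk minimizer is Bayes optimal, which is the form stated by Liu et al. (2024). Their proof also establishes optimality of the classifier.

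On the cone $W=\{w\in\mathbb R_+^{K+1}:w_\perp\le\sum_{y\le K}w_y\}$ generated by $D$, define
$$L(u,w)=\sum_kw_k\Psi_k(u)\ge0,\qquad H(w)=\inf_uL(u,w).$$
We call $H$ the *entropy* of $\Psi$. It is concave and positively homogeneous. It is *label-symmetric* if it is invariant under permutations of the first $K$ coordinates. This holds whenever permuting the label scores permutes the label losses accordingly and leaves $\Psi_\perp$ unchanged.

The *top labels* of a vector maximize it over $[K]$. Its *top actions* maximize it over $[K+1]$.

Given $(p,a)$ and $c$, put
$$\epsilon=c(1-a),\qquad\beta=(1-c)a,\qquad w^i=(p+\epsilon e_i,\beta)\quad(i\in[K]).$$
The conditional risk of (1) and its infimum are
$$C(u)=\min_iL(u,w^i)=L(u,w^{h(u)}),\qquad C^*=\min_iH(w^i).\tag{2}$$
This splitting into $K$ linear problems comes from the proof of Liu et al. (2024, Lemma 1). We write $I=\{i:H(w^i)=C^*\}$ for the set of labels that the surrogate prefers to reinforce.

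## 3 Characterization of Consistent Base Losses

By (2), the entropy decides which label receives the extra weight $\epsilon$. We first determine when this choice is harmless at one cost, and then at all costs.

### 3.1 Consistency at a Fixed Cost

The loss $\ell_0$ is consistent for every nonnegative classification-calibrated base loss (Charusaie et al., 2022), and for the losses in Table 1.

**Theorem 1.** Suppose that $\ell_0$ is consistent, and let $c\in(0,1]$. Then $\ell_c$ is consistent if and only if, for every $(p,a)\in D$ with $a<\min\{1,p_*+c\}$, every $i\in I$ satisfies
$$p_i=p_*\qquad\text{or}\qquad\max\{p_i+\epsilon,\beta\}<p_*.\tag{3}$$

**Corollary 1.** Suppose that $\ell_0$ is consistent.

(a) If $H$ is label-symmetric, then $\ell_c$ is consistent for every $c\in[0,1]$.

(b) Suppose that $H$ is real analytic on the interior of $W$. If $\ell_c$ is consistent for a set of costs with an accumulation point in $[0,1)$, then $H$ is label-symmetric.

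The proofs are in Appendix B. Part (a) contains the main theorem of Liu et al. (2024). It needs no formula for the minimizers, so it also covers calibrated nonsmooth and nonconvex losses. Part (b) gives a dichotomy for analytic entropies: the consistent costs are either all of $[0,1]$, or have no accumulation point below $1$.

Calibration alone is not enough. Example 1 in Appendix F is a smooth, monotone base loss that is jointly consistent at $c=0$ and inconsistent at every $c>0$.

### 3.2 Joint Consistency at All Costs

Without analyticity, less than full symmetry is needed. Let $q^{ij}$ denote $q$ with entries $i$ and $j$ exchanged.

**Theorem 2.** The loss $\ell_c$ is jointly consistent for every $c\in[0,1]$ if and only if the following conditions hold, where $(q,b)\in D$ and $i\ne j$ are labels.

- **(C1) Zero cost.** The loss $\ell_0$ is jointly consistent.
- **(C2) Top-two symmetry.** Suppose that $q_i\ge q_j\ge q_k$ for all other labels $k$, and that $d=q_i-q_j$ satisfies
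$$\sqrt b+\sqrt d\le\sqrt{1-d}.\tag{4}$$
Then $H(q,b)=H(q^{ij},b)$.
- **(C3) No flat segment at a tie.** If $b<1$ and $q_i=q_j=\max_yq_y$, then $t\mapsto H(q+t(e_j-e_i),b)$ is not constant on any interval $[0,t_0]$ with $0<t_0\le q_i$.

**Sketch of proof:** When two labels tie for most likely, the surrogate must be indifferent between reinforcing them. Otherwise a small perturbation makes it reinforce the wrong one. This gives (C2), and (4) describes exactly the weights that some cost and expert accuracy produce. Conversely, calibration makes $H$ bend between $q$ and $q^{ij}$. Concavity then makes it strictly better to reinforce the more likely label. Condition (C3) handles the boundary case $p_*-p_i=\epsilon$. Appendix C gives the full proof.

Given (C1), condition (C3) is automatic if $H$ is strictly concave in $q$ or label-symmetric. For every $K\ge3$, Example 2 in Appendix F satisfies (C1)–(C3) and has an entropy that is not label-symmetric.

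## 4 Regret Analysis

We now make these guarantees quantitative, first for the system and then for its classifier.

### 4.1 Regret Transfer for the System

**Theorem 3.** Let $H$ be label-symmetric, and let $\psi:[0,1]\to\mathbb R_+$ be convex with $\psi(0)=0$. Suppose that $\psi(\mathrm{Regret}^\perp_{01})\le\mathrm{Regret}_\Psi$ at $c=0$, for all distributions and scorers. Then, for all costs, distributions, and scorers,
$$(1+c)\,\psi\!\left(\frac{\mathrm{Regret}^\perp_{01}(g)}{1+c}\right)\le\mathrm{Regret}_\Psi(g).$$
For every $K$ and $c$, the factor $1+c$ cannot be reduced in general.

A linear bound therefore keeps its constant, and the constant of a square-root bound grows by at most $\sqrt{1+c}$. For the label-smoothed formulation, the corresponding factor must be at least $1+Kc$. Removing label smoothing thus removes a real dependence on the number of classes. Appendix D proves these claims.

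### 4.2 Regret Transfer for the Classifier

Liu et al. (2024, Corollary 1) showed, for their three losses, that the classifier has a linear bound where the expert is fallible. This holds for the entire class of Theorem 2.

**Theorem 4.** Fix $c\in(0,1]$ and $\bar a\in[0,1)$, and put $\bar\epsilon=c(1-\bar a)$. Consider distributions with $a\le\bar a$ almost surely.

(a) Under (C1)–(C3), there is a finite $\alpha=\alpha(\Psi,c,\bar a)$ such that $\mathrm{Regret}_{01}(g)\le\alpha\,\mathrm{Regret}_\Psi(g)$.

(b) Let $\kappa=1$ for CE and ASM, and $\kappa=2$ for OvA. For every $t\in[0,1]$, the infimum of $\mathrm{Regret}_\Psi(g)$ over these distributions and all $g$ with $\mathrm{Regret}_{01}(g)=t$ equals $\kappa\Gamma_{\bar\epsilon}(t)$, where
$$\Gamma_\epsilon(t)=\int_{-t}^{t}\operatorname{artanh}\frac{(\epsilon+z)_+}{1+\epsilon}\,dz.$$
The best constant in (a) is then $\alpha=1/(\kappa\log(1+2\bar\epsilon))$.

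The proof is in Appendix E. For a general distribution, the theorem applies after conditioning on $\{a\le\bar a\}$. For CE, Liu et al. (2024, Appendix D.1) obtain the slope $\bar\epsilon/(1+\bar\epsilon)$. The optimal slope $\log(1+2\bar\epsilon)$ is more than twice as large.

### 4.3 A Linear Bound for the Whole System

For CE and $c<1-1/K$, the square-root rate for the system cannot be improved within (1); see Appendix D. The obstruction lies at the boundary between predicting and deferring. It disappears if we also reinforce the model's current action:
$$\ell_{c,\gamma}(u,y,m)=\ell_c(u,y,m)+\gamma\min_{k\in[K+1]}\Psi_k(u),\qquad\gamma>0.\tag{5}$$
For CE, the added term is the hard bootstrapping term that Reed et al. (2015) introduced for noisy labels. Write $\mathrm{Regret}_{\Psi,\gamma}$ for the excess risk of (5).

**Theorem 5.** Let $\Psi\ge0$, and suppose that $H$, defined on $\mathbb R_+^{K+1}$ by the same formula, is invariant under all coordinate permutations. Let $\psi$ be convex on $[0,1]$, zero at $0$, and positive elsewhere. Suppose that every probability vector $w$ on $[K+1]$ and every $u$ satisfy the multiclass regret bound
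$$\psi\big(\max_kw_k-w_{f(u)}\big)\le L(u,w)-H(w).$$
Then, with $\tau=\gamma/(2+\gamma)$, for all costs, distributions, and scorers,
$$\mathrm{Regret}^\perp_{01}(g)\le\frac{\tau}{\psi(\tau)}\,\mathrm{Regret}_{\Psi,\gamma}(g).$$
For CE, one may take the constant $2+4/\gamma$, independently of $K$ and $c$.

Linear bounds are known for particular constructions. These include a mean absolute error L2D loss, with constant $K+1$ (Mao et al., 2024), convolutional Fenchel–Young losses with a tailored link (Cao et al., 2025), and linear-core losses (Mohri and Zhong, 2026). Theorem 5 applies to any symmetric base loss with a multiclass regret bound, keeps the argmax link, and uses no label smoothing. Like (1), the loss (5) is generally nonconvex.

## 5 Conclusion and Future Work

**Conclusion:** We characterized the base losses that remain consistent when label smoothing is replaced by the model's own prediction. Beyond consistency at zero cost, the answer depends only on the entropy. We also obtained sharp regret transfer results and a modification with a linear bound for the system.

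**Future Work:** Our results concern population risks over all measurable scorers, and we have not tested (5) experimentally. It remains open whether the explicit bound of Theorem 3 holds under (C1)–(C3) alone.

## A Auxiliary Lemmas

Write
$$r(u,w)=L(u,w)-H(w),\qquad\rho(u,w)=\max_kw_k-w_{f(u)}.$$
A sequence $(u_n)$ is *$w$-minimizing* if $r(u_n,w)\to0$, and *$C$-minimizing* if $C(u_n)\to C^*$.

**Continuity.** The entropy is continuous on $W$. It is upper semicontinuous as an infimum of linear functions. Moreover, a finite concave function on a polyhedron is lower semicontinuous (Rockafellar, 1970, Theorems 10.2 and 20.5). The same argument applies if the infimum defining $H$ is restricted to any nonempty set of scores.

**Target regret.** Let $\bar w=(p+\epsilon\mathbf 1,\beta)$. Since $\beta-\epsilon=a-c$, action $k$ has conditional cost $1+\epsilon-\bar w_k$. We have $w^i\le\bar w$ coordinatewise, and $\max_kw^j_k=\max_k\bar w_k$ for every top label $j$ of $p$. Hence the conditional system regret satisfies
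$$\mathrm{reg}(u)\le\max_kw^j_k-w^i_{f(u)}\tag{6}$$
for every label $i$ and every top label $j$ of $p$. In particular, the top actions of $w^j$ are Bayes optimal.

**Minimizing sequences.** With $i=h(u)$, equation (2) gives
$$C(u)-C^*=r(u,w^i)+[H(w^i)-C^*],$$
and both terms are nonnegative. Also $C(u)\le L(u,w^k)$ for every label $k$. This proves the following fact.

> **(F)** A $C$-minimizing sequence with $h(u_n)=i$ for all $n$ is $w^i$-minimizing, and $i\in I$. Conversely, if $i\in I$, every $w^i$-minimizing sequence is $C$-minimizing.

The first lemma is the usual pointwise reduction (cf. Steinwart, 2007).

**Lemma 1.** We have $\mathrm{Regret}_\Psi(g)=\mathbb E[C(g(X))-C^*]$. The loss $\ell_c$ is consistent if and only if, at every $(p,a)$, the action $f(u_n)$ is eventually Bayes optimal along every $C$-minimizing sequence. It is jointly consistent if and only if, in addition, $h(u_n)$ is eventually a top label of $p$.

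*Proof.* Choose countably many scores whose loss vectors are dense in the range of $(\Psi_k)_k$. At each input, select the first one whose conditional risk is below $C^*+\eta$. This is a measurable scorer. Since $C^*$ is bounded, letting $\eta\to0$ proves the identity.

Necessity follows from distributions with a single input. For sufficiency, suppose that $\mathrm{Regret}_\Psi(g_n)\to0$. Every subsequence has a further subsequence that is $C$-minimizing almost surely. Along it, the target regrets tend to zero by dominated convergence. ∎

**Lemma 2.** Let $v,w\in W\setminus\{0\}$.

(a) If $\ell_0$ is consistent, the actions that $f$ takes infinitely often along some $w$-minimizing sequence are exactly the top actions of $w$. Under (C1), the same holds for $h$ and the top labels.

(b) Under (C1), if $j$ is a top label of $w$, then $H(w+t(e_j-e_i))\le H(w)$ for every label $i$ and $0\le t\le w_i$.

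(c) Under (C1), if $v$ and $w$ have no common top label, then $H(\frac{v+w}2)>\frac12H(v)+\frac12H(w)$.

*Proof.* (a) Lemma 1 and homogeneity show that only top actions occur infinitely often. Conversely, let $k$ be a top action. Put $z=e_k$ if $k\le K$, and $z=(1/K,\dots,1/K,1)$ if $k=\perp$. Then $z\in W$, and $k$ is the unique top action of $w+z/n$. We can therefore choose $u_n$ with $f(u_n)=k$ and $r(u_n,w+z/n)\le1/n$. Since $L(u_n,z)\ge0$,
$$L(u_n,w)\le H(w+z/n)+1/n\longrightarrow H(w).$$
The argument for $h$ is the same.

(b) Take a $w$-minimizing sequence with $h(u_n)=j$. Then $\Psi_j(u_n)\le\Psi_i(u_n)$, so $L(u_n,w+t(e_j-e_i))\le L(u_n,w)\to H(w)$.

(c) If equality held, a minimizing sequence for the midpoint would be minimizing for both $v$ and $w$. This contradicts (a). ∎

The next lemma uses the classical two-coordinate averaging behind Schur-concavity (Marshall et al., 2011). The same averaging weights control both the surrogate regret and the target regret.

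**Lemma 3.** Let $j$ be a top label of $p$, let $i$ be any label, and put $\delta=p_j-p_i$. Let $v=w^j$, and let $v'$ be $v$ with entries $i,j$ exchanged. Put $\lambda=\delta/(\delta+\epsilon)$, with $\lambda=0$ if $\delta=0$. Then
$$w^i=\lambda v+(1-\lambda)v'.\tag{7}$$
If $H$ is label-symmetric, then $C^*=H(v)$, and every $u$ with $h(u)=i$ satisfies
$$C(u)-C^*=\lambda r(u,v)+(1-\lambda)r(u,v'),\qquad\mathrm{reg}(u)\le\lambda\rho(u,v)+(1-\lambda)\rho(u,v').\tag{8}$$

*Proof.* If $\delta=0$, then $w^i=v'$. Otherwise, entry $i$ of the mixture is $p_i+(1-\lambda)(\delta+\epsilon)=p_i+\epsilon$, entry $j$ is $p_j$, and the other entries are unchanged. This proves (7).

Concavity and symmetry give $H(w^i)\ge H(v)=H(v')$ for every $i$, so $C^*=H(v)$. The identity in (8) follows from linearity of $L$. Finally, the mixture of the two $\rho$ terms equals $\max_kv_k-w^i_{f(u)}$, so (6) applies. ∎

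## B Proofs of Theorem 1 and Corollary 1

**Theorem 1.** By (F), Lemma 1, and Lemma 2(a), consistency is equivalent to the following statement: at every $(p,a)$ and for every $i\in I$, all top actions of $w^i$ are Bayes optimal. There are three cases.

- If $\epsilon=0$ or $p_i=p_*$, the statement holds by (6).
- If $p_i<p_*$, $\epsilon>0$, and $a\ge p_*+c$, then $\beta\ge p_*+\epsilon$ exceeds every label entry of $w^i$. The only top action is $\perp$, which is Bayes optimal.
- If $p_i<p_*$, $\epsilon>0$, and $a<p_*+c$, the Bayes actions are the top labels of $p$. Their entries in $w^i$ equal $p_*$. No other action is top exactly when $p_i+\epsilon<p_*$ and $\beta<p_*$.

Since $c>0$, the condition $\epsilon>0$ means $a<1$. This proves the criterion (3). ∎

**Corollary 1(a).** Split a $C$-minimizing sequence into finitely many subsequences on which $h$ is constant. On each infinite one, (8) shows that the sequence is minimizing for whichever of $v,v'$ have positive weight. The corresponding $\rho$ terms are eventually zero by Lemma 2(a). Hence $\mathrm{reg}(u_n)=0$ eventually. ∎

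**Corollary 1(b).** Fix labels $i\ne j$. Let $P$ be the convex set of strictly positive $p\in\Delta^K$ with $p_i=p_j$, and put
$$\Phi(p,a,c)=H(w^i)-H(w^j).$$

Let $c\in(0,1)$ be a consistent cost. Consider $(p,a)\in P\times(0,c)$ with $p_i-\epsilon<p_k<p_i$ for all $k\notin\{i,j\}$. These pairs form a nonempty relatively open subset of $P\times(0,1)$.

Perturb $p$ slightly so that $j$ is its unique top label. Every other label then violates (3), so $I=\{j\}$. By continuity, $\Phi\ge0$ at the unperturbed point. Exchanging the roles of $i$ and $j$ gives $\Phi=0$ there. By analyticity, $\Phi(\cdot,\cdot,c)$ vanishes on all of $P\times(0,1)$.

Now fix $(p,a)\in P\times(0,1)$. The vectors $w^i,w^j$ lie in the interior of $W$ for all $c$ in an open interval containing $[0,1)$. So $\Phi$ is analytic in $c$ on that interval. Its zeros accumulate, and it therefore vanishes identically.

By Lemma 4 below, every pair $d,b>0$ satisfying (4) equals $(\epsilon,\beta)/(1+\epsilon)$ for some $c,a\in(0,1)$. For a strictly positive $q$ with $q_i-q_j=d$, take $p=(q-de_i)/(1-d)\in P$. Then $\Phi=0$ reads $H(q,b)=H(q^{ij},b)$. This identity holds on a nonempty open subset of $D$, hence on all of $D$ by analyticity and continuity. As $i,j$ were arbitrary, $H$ is label-symmetric. ∎

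## C Proof of Theorem 2

**Lemma 4.** As $(c,a)$ ranges over $[0,1]^2$, the pair $(d,b)=(\epsilon,\beta)/(1+\epsilon)$ ranges over exactly the points of $[0,1]^2$ satisfying (4).

*Proof.* Since $1-d=1/(1+\epsilon)$, condition (4) is equivalent to $\sqrt\epsilon+\sqrt\beta\le1$. Write $c=\sin^2\theta$ and $a=\sin^2\omega$ with $\theta,\omega\in[0,\pi/2]$. Then $\sqrt\epsilon\pm\sqrt\beta=\sin(\theta\pm\omega)$, which proves (4).

Conversely, suppose that $\sqrt\epsilon+\sqrt\beta\le1$. The equations $\theta\pm\omega=\arcsin(\sqrt\epsilon\pm\sqrt\beta)$ have a solution in $[0,\pi/2]^2$, and it gives the required $(c,a)$. ∎

### C.1 Necessity

Condition (C1) is the case $c=0$.

We first show that, for every $c$ and $(p,a)$, every top label $j$ of $p$ belongs to $I$. If $j$ is the unique top label, then $h(u_n)=j$ eventually along every $C$-minimizing sequence, so (F) applies. Ties follow by perturbing $p$ and using continuity of $H$.

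For (C2), the case $d=0$ is trivial. Otherwise, choose $(c,a)$ for $(d,b)$ by Lemma 4, and set
$$p=\frac{q-de_i}{1-d}.\qquad\text{Then}\qquad w^i=\frac{(q,b)}{1-d},\qquad w^j=\frac{(q+d(e_j-e_i),b)}{1-d}.\tag{9}$$
Both $i$ and $j$ are top labels of $p$, so $H(w^i)=H(w^j)$. This is (C2).

Suppose that (C3) fails on $[0,t_0]$. Since $b<1$, some $d\in(0,t_0]$ satisfies (4). Choose $(c,a)$ and $p$ as in (9). Now $j$ is a top label of $p$ and $i$ is not. However, $H(w^i)=H(w^j)$, so $i\in I$.

Since $i$ is a top label of $w^i$, Lemma 2(a) gives a $w^i$-minimizing sequence with $h(u_n)=i$. It is $C$-minimizing by (F), which contradicts joint consistency.

### C.2 Sufficiency

Fix $c$ and $(p,a)$. If $\epsilon=0$, the conditional surrogate risk and the action costs are those of the zero-cost problem at $(p,\beta)$. Then (C1) applies.

Let $\epsilon>0$. It suffices to consider a $C$-minimizing sequence with constant $h(u_n)=i$. By (F), it is $w^i$-minimizing and $i\in I$. Let $j$ be a top label of $p$, and put $\delta=p_j-p_i$. By Lemma 2(a), $i$ is a top label of $w^i$, so $\delta\le\epsilon$.

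Suppose that $\delta>0$. Define the concave function
$$\phi(t)=H(w^i+t(e_j-e_i)),\qquad0\le t\le\epsilon.$$
Since $i\in I$, we have $\phi(\epsilon)=H(w^j)\ge\phi(0)$.

*Case $\delta<\epsilon$.* Put $t_1=\epsilon-\delta$. The two largest label entries of $w^i$ are at $i$ and $j$, and their gap is $t_1\le\epsilon$. Decreasing $d$ preserves (4), so Lemma 4 and (C2) give $\phi(t_1)=\phi(0)$.

The vectors at $t=0$ and $t=t_1$ have unique top labels $i$ and $j$, respectively. Lemma 2(c) therefore gives $\mu:=\phi(t_1/2)-\phi(0)>0$. Comparing slopes on $[t_1/2,t_1]$ and $[t_1,\epsilon]$ yields
$$H(w^i)-H(w^j)=\phi(t_1)-\phi(\epsilon)\ge\frac{2\mu}{t_1}\,\delta\ge2\mu\delta.\tag{10}$$
This contradicts $i\in I$.

*Case $\delta=\epsilon$.* Both $i$ and $j$ are top labels of $w^i$. Lemma 2(b) gives $\phi\le\phi(0)$. Concavity and $\phi(\epsilon)\ge\phi(0)$ give $\phi\ge\phi(0)$. Thus $\phi$ is constant. Since $\beta/(1+\epsilon)<1$, this contradicts (C3).

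Hence $i$ is a top label of $p$. By Lemma 2(a), $f(u_n)$ is eventually a top action of $w^i$, and is therefore Bayes optimal by (6). Lemma 1 completes the proof. ∎

Finally, we justify the remark after the theorem. Strict concavity in $q$ clearly gives (C3). Under label symmetry, a flat segment as in (C3) extends to $[-t_0,t_0]$, which contradicts Lemma 2(c).

## D Proofs of Theorems 3 and 5

### D.1 Theorem 3

Distributions with a single input give $r(u,w)\ge\psi(\rho(u,w))$ on $D$. The vectors $v,v'$ of Lemma 3 have label mass $Z=1+\epsilon\le1+c$. The function $\psi$ is convex and nondecreasing, so homogeneity and (8) give
$$C(u)-C^*\ge Z\Big[\lambda\psi\big(\tfrac{\rho(u,v)}Z\big)+(1-\lambda)\psi\big(\tfrac{\rho(u,v')}Z\big)\Big]\ge Z\psi\big(\tfrac{\mathrm{reg}(u)}Z\big)\ge(1+c)\psi\big(\tfrac{\mathrm{reg}(u)}{1+c}\big).$$
The last step uses that $\psi(t)/t$ is nondecreasing. Jensen's inequality proves the bound.

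**Optimality.** Take $\Psi_y(u)=\|u-e_y\|^2$ and $\Psi_\perp(u)=1-2u_\perp$. Then $\Psi_y+\Psi_\perp=\|u-e_y-e_\perp\|^2\ge0$, and $r(u,w)=\|u-w\|^2$ on $D$. So $\psi(t)=t^2/2$ is valid.

Let $p=e_1$, $a=0$, and $u=(\frac12,0,\dots,0,\frac12+\eta)$. The system defers and has regret $1+c$. As $\eta\downarrow0$, the surrogate regret tends to $(1+c)/2$, which attains the bound. ∎

**The label-smoothed formulation.** Use the same base loss and the same $(p,a)$. The weights are now $w=(1+c,c,\dots,c,0)$, with mass $Z=1+Kc$. The surrogate regret is $Z\|u-w/Z\|^2$. Average the first two entries of $w/Z$ and perturb slightly in favor of label 2. The system regret is $1$, and the surrogate regret approaches $1/(2Z)$. So the factor is at least $1+Kc$.

### D.2 Theorem 5

Fix $(p,a)$ and $u$. Let $i=h(u)$, and let $k$ minimize $\Psi_k(u)$ over $[K+1]$. The conditional risk of (5) is $L(u,z)$, where $z=w^i+\gamma e_k$.

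Let $j$ be a top label of $p$, let $k^*$ be a top action of $w^j$, and put $v=w^j+\gamma e_{k^*}$. At any score $u'$, the conditional risk of (5) is at most $L(u',v)$. Its infimum is therefore at most $H(v)$.

Let $\Sigma_n$ denote the sum of the $n$ largest entries of a vector. By (7),
$$\Sigma_n(z)\le\Sigma_n(w^i)+\gamma\le\Sigma_n(w^j)+\gamma=\Sigma_n(v),$$
with equality for $n=K+1$. Thus $v$ majorizes $z$. A vector majorized by $v$ is a convex combination of permutations of $v$ (Marshall et al., 2011, Chapter 2). Write $z=\mathbb EV$, where $V$ is a random permutation of $v$. Symmetry of $H$ shows that the conditional surrogate regret is at least $\mathbb E\,r(u,V)$.

The largest entry of $V$ exceeds all others by at least $\gamma$. So $\rho(u,V)$ is either zero or at least $\gamma$. The total mass of $V$ is $Z=1+\epsilon+\beta+\gamma\le2+\gamma$. Consequently,
$$r(u,V)\ge Z\psi\big(\rho(u,V)/Z\big)\ge\frac{\psi(\tau)}\tau\,\rho(u,V).$$
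By (6),
$$\mathbb E\,\rho(u,V)=\max_lv_l-z_{f(u)}\ge\max_lw^j_l-w^i_{f(u)}\ge\mathrm{reg}(u).$$
The identity in Lemma 1 holds for (5) with the same proof, so averaging over inputs gives the result. For CE, Pinsker's inequality allows $\psi(t)=t^2/2$, which gives the constant $2+4/\gamma$. ∎

**The square-root rate without the added term.** Take CE and $c<1-1/K$. Choose a strictly positive $p$ with unique top label $j$ and $a_0=p_j+c<1$. For small $t>0$, let $u$ be the entrywise logarithm of $w^j$ computed at accuracy $a_0-t$. Then $f(u)=h(u)=j$.

At accuracy $a_0+t$, this score has system regret $t$. Its regret for (1) is a bounded multiple of the KL divergence between two probability vectors. These are $O(t)$ apart and bounded away from the boundary of the simplex, so the surrogate regret is $O(t^2)$.

## E Proof of Theorem 4

### E.1 Part (a)

Fix a label $i$, put $\delta=p_*-p_i$, and define
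$$G_i(p,a)=\inf_{u:\,h(u)=i}L(u,w^i)-C^*.$$
This is the infimum of the conditional surrogate regret over scores with classifier output $i$. That set of scores is nonempty by (C1). Hence $G_i$ is continuous, by Appendix A. Theorem 2 shows that it is positive whenever $\delta>0$.

On the compact set where $a\le\bar a$ and $\delta\ge\epsilon/2$, we have $\delta\ge\bar\epsilon/2>0$. So $G_i$ is bounded below there by a positive constant, and hence by that constant times $\delta$.

For each $j\ne i$, consider the compact set where $a\le\bar a$, $j$ is a top label of $p$, and $\delta\le\epsilon/2$. The derivation of (10) used only (C1), (C2), and $\delta<\epsilon$. Its quantity $\mu$ is continuous and positive on this set, including at $\delta=0$. So $\mu\ge\mu_0>0$ there, and
$$G_i\ge H(w^i)-H(w^j)\ge2\mu_0\delta.$$

These finitely many sets cover all cases with $\delta>0$. Take the smallest constant and average over inputs. ∎

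### E.2 Part (b)

**Lower bound.** Let $i=h(u)$, let $j$ be a top label of $p$, and suppose that $\delta=p_j-p_i>0$. Put $Z=1+\epsilon$ and $T=p_i+p_j+\epsilon\le Z$.

For $|z|\le T$, let $w(z)$ have entry $(T+z)/2$ at $j$, entry $(T-z)/2$ at $i$, and the entries of $w^i$ elsewhere. Then $w^i=w(\delta-\epsilon)$ and $w^j=w(\delta+\epsilon)$. The function $\chi(z)=H(w(z))$ is even, and $C^*=\chi(\delta+\epsilon)$ by Lemma 3.

Since $\Psi_i(u)\le\Psi_j(u)$, the affine function $z\mapsto L(u,w(z))$ is nondecreasing. With $z_0=\min\{\delta-\epsilon,0\}$, we get
$$C(u)\ge L(u,w(z_0))\ge\chi(z_0)=\chi((\epsilon-\delta)_+).$$

For $0\le z<T$, Table 1 and homogeneity give
$$-\chi'(z)=\begin{cases}\operatorname{artanh}(z/T),&\text{CE and ASM},\\[2pt]\operatorname{artanh}(z/T)+\operatorname{artanh}\big(z/(2Z-T)\big),&\text{OvA}.\end{cases}$$
The map $T\mapsto\operatorname{artanh}(z/T)$ is convex and nonincreasing. Thus $-\chi'(z)\ge\kappa\operatorname{artanh}(z/Z)$, with equality when $T=Z$. Integrating,
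$$C(u)-C^*\ge\kappa\int_{(\epsilon-\delta)_+}^{\epsilon+\delta}\operatorname{artanh}(z/Z)\,dz=\kappa\Gamma_\epsilon(\delta)\ge\kappa\Gamma_{\bar\epsilon}(\delta).$$
The last step holds because $(\epsilon+z)/(1+\epsilon)$ is nondecreasing in $\epsilon$ for $z\le1$.

Let $A$ be the integrand defining $\Gamma_{\bar\epsilon}$. It is convex, so $\Gamma_{\bar\epsilon}'(t)=A(t)+A(-t)$ is nondecreasing. Hence $\Gamma_{\bar\epsilon}$ is convex, and Jensen's inequality proves the lower bound.

**Attainment.** The case $t=0$ is immediate. For $t>0$, take a single input with $a=\bar a$, $p_j=(1+t)/2$, and $p_i=(1-t)/2$. Then $T=Z$. Since $i$ is a top label of $w(z_0)$, Lemma 2(a) gives a $w(z_0)$-minimizing sequence with $h(u_n)=i$.

If $t\le\epsilon$, then $w(z_0)=w^i$, so $C(u_n)\to\chi(z_0)$.

If $t>\epsilon$, then $z_0=0$. The affine functions $L(u_n,w(\cdot))$ lie above $\chi$, and their values at zero tend to $\chi(0)$. Since $\chi'(0)=0$, their slopes tend to zero. Again $C(u_n)\to\chi(z_0)$.

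In both cases the classifier regret is $t$, and the surrogate regret tends to $\kappa\Gamma_{\bar\epsilon}(t)$. Finally, convexity and $\Gamma_{\bar\epsilon}'(0)=2A(0)=\log(1+2\bar\epsilon)$ give the best linear constant. ∎

## F Two Examples

Both examples use the tangent construction of proper losses (Savage, 1971). Let $G$ be a smooth function such that $S+G$ is strongly concave on $\Delta^K$. Define
$$\Psi_y=\Psi_y^{\rm ASM}+G(s)+\langle\nabla G(s),e_y-s\rangle+B,\qquad\Psi_\perp=\Psi_\perp^{\rm ASM},$$
where the constant $B$ makes the added expression nonnegative.

Then $L(u,(q,b))$ is the tangent plane of $S+G$ at $s$, evaluated at $q$, plus the binary cross-entropy of $\pi$ against $b$, plus $B$. The pair $(s,\pi)$ ranges over the relative interior of $D$. Hence
$$H(q,b)=S(q)+G(q)+S_2(b)+B,$$
and $(s,\pi)\to(q,b)$ along every minimizing sequence. Since $u_\perp-\max_yu_y$ has the sign of $\pi-\max_ys_y$, the loss $\ell_0$ is consistent. Condition (C1) holds if, in addition, $h(u)$ is always a top label of $s$.

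**Example 1 (failure at every positive cost).** Let $K=2$ and $G=x^3/6$, where $x=q_1-q_2$. As a function of $x$,
$$(S+G)''=-\frac1{1-x^2}+x\le-\frac34.$$
At $x=s_1-s_2$, we have $\Psi_1-\Psi_2=x^2-2\operatorname{artanh}x$, which has the sign of $-x$. So the loss is monotone and satisfies (C1).

For any $c>0$, take $a=1/4$ and $p=(\frac12,\frac12)$. Then
$$H(w^1)-H(w^2)=\frac{\epsilon^3}{3(1+\epsilon)^2}>0.$$
Thus $I=\{2\}$ also when $p_1$ is slightly larger than $1/2$, and (3) fails. For $c<1$, the vector $w^2$ is interior to $W$, so a risk minimizer exists and predicts the wrong label.

**Example 2 (consistency without full symmetry).** Let $K\ge3$. Let $O$ be the set of strictly positive $q\in\Delta^K$ with $\min\{q_1,q_2\}>\max_{k\ge3}q_k$. Choose a nonzero smooth $G$ that is compactly supported in $O$ and symmetric in $q_1,q_2$. Scale it down until $S+G$ is strongly concave and, when $s$ is in the support of $G$, we have $\Psi_k>\max\{\Psi_1,\Psi_2\}$ for all $k\ge3$. Compactness makes this possible.

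Symmetry and strict concavity show that $\Psi_1-\Psi_2$ has the sign of $s_2-s_1$. Outside the support of $G$, the label losses are those of ASM plus a constant. So $h(u)$ is always a top label of $s$, and (C1) holds.

Exchanging the two largest entries of $q$ preserves both $O$ and its complement. Within $O$, it exchanges $q_1$ and $q_2$. This gives (C2), and strict concavity gives (C3).

By Theorem 2, the loss is jointly consistent at all costs. Its entropy is not label-symmetric, because exchanging labels 1 and 3 moves the support of $G$ outside $O$.
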